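# Sharp Step-Size Limits for Hybrid Random/Greedy Parallel Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel block methods can take long steps when the blocks are drawn at random, because random blocks interfere little. Hybrid methods such as HyFLEXA draw a random pool and update only its most promising members. The updated set then depends on the iterate, and the usual step-size theory no longer applies. We determine how much of the step-size survives.

Let each block enter the pool independently with probability $p$, and let $\lambda$ bound the normalized curvature. The step of the pure random method is inversely proportional to $\beta_0=1+p(\lambda-1)$. Keeping the $r$ best blocks of the pool does not increase this constant. For rules that accept a block by looking only at better candidates, which include the threshold rule of HyFLEXA, we find the exact worst-case constant. It equals $(\sqrt{1-p}+\sqrt{p(\lambda-1)})^2$ for $p\le 1-1/\lambda$ and is always less than $2\beta_0$. For arbitrary rules we find the worst-case constant up to a universal factor. It is dimension-free and grows almost logarithmically with the selectivity of the rule, and this growth can cause almost sure divergence. We deduce constant-step convergence for nonconvex composite problems, and a polynomial separation between the hybrid scheme and both pure schemes.

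## I. Introduction

Consider the problem
$$\min_{x\in X}\ V(x)\triangleq F(x)+\sum_{i=1}^N G_i(x_i),\qquad X=X_1\times\cdots\times X_N, \tag{1}$$
where $F$ is smooth and possibly nonconvex, and the $G_i$ are convex. A parallel block method computes corrections for several blocks separately and applies them together. If the blocks are strongly coupled, the corrections add up and overshoot. The step must therefore be damped by a factor $\beta$ that measures their interference; see (3) below. When the curvature of each block is normalized to one, $\beta$ is at most the global curvature bound $\lambda$, which may be as large as $N$.

The blocks can be chosen (a) at random, (b) greedily, or (c) by a greedy subselection from a random pool.

`Point (a)`: If each block is drawn independently with probability $p$, one can take $\beta=\beta_0=1+p(\lambda-1)$. This is an instance of the *expected separable overapproximation* (ESO) [3]–[5]. It allows about $N/\lambda$ blocks to be updated at once with a step of order one.

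`Point (b)`: A greedy rule, as in FLEXA [2], spends its updates where they matter most. However, strongly coupled blocks can all look promising at the same time. Updating $r$ of them may require $\beta=\min\{r,\lambda\}$.

`Point (c)`: Daneshmand, Facchinei, Kungurtsev and Scutari [1] combined the two in HyFLEXA. They proved almost sure convergence with diminishing step-sizes, and reported gains over both (a) and (b) in experiments. They also remarked that a sufficiently small constant step would work, without quantifying it.

This leads to the question studied here: *does the hybrid scheme inherit the long step of the random scheme, or the short step of the greedy one?* The ESO does not decide the matter, because it holds only on average. A large pool may contain small groups of strongly coupled blocks, and a selective rule may keep exactly those.

Our answer has the following parts.

1. Keeping the $r$ best blocks of the pool costs nothing: $\beta\le\beta_0$.
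2. For *priority rules*, in which the fate of a block depends only on the better members of the pool, we compute the worst-case $\beta$ exactly. It is less than $2\beta_0$, and the factor 2 cannot be improved.
3. For arbitrary rules that retain a fraction $\theta$ of the squared corrections in the pool, we compute the worst-case $\beta$ up to a universal factor. For $p\lambda=1$ and small $\theta$, it is of order $\log(1/\theta)/\log\log(1/\theta)$, capped at $\lambda$.
4. Both the rule and the pool matter. A rule permitted in [1] diverges at step-sizes far below the ESO one. For a sampling permitted in [1], the threshold rule raises $\beta$ from less than 2 to nearly $\lambda$.
5. The hybrid scheme converges with the resulting constant steps. On an explicit problem it needs order $N^{1/3}$ times fewer iterations than either pure scheme with the same number of updates per iteration.

We next relate these results to earlier work.

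`Results 1 and 2`: The ESO theory [4], [5] concerns sets whose law does not depend on the vector of corrections. The analyses of parallel successive convex approximation [2], [7], [8], including the random-greedy schemes of [7], use a global Lipschitz constant. In our notation this amounts to $\beta=\lambda$. Bounds valid for every realization of the pool, of the kind used in [6], survive any subselection, but for pools of size $\tau$ they give only $\min\{\tau,\lambda\}$ in the worst case. For $\tau=\lambda=\sqrt N$, both approaches give $\sqrt N$ and ours gives 4.

The closest result is that of Scherrer et al. [9]. They draw groups at random from a fixed partition and update the best coordinate of each group drawn. That coordinate does not depend on which other groups were drawn, so their update is a uniform sample from a list fixed by the iterate. In [1] the members of the pool compete with one another, and this reduction is unavailable. We know of no earlier ESO-type bound for such competition.

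`Results 3 and 4`: Matrix Chernoff inequalities [13] control all subsets of a pool at the price of a logarithm of a dimension. Estimates of cut-norm type [14] avoid that logarithm but lead to a loss of order $1/\theta$. Our bound is dimension-free and has the optimal dependence on $\theta$. Its proof adapts the randomized barrier method of [15]–[17]. Instability of greedy selection under concurrent updates has been observed numerically for asynchronous Kaczmarz methods [12].

`Result 5`: The benefit of a random-then-greedy choice is understood when a *single* element of the pool is updated [10], [11]. In that case there is no interference. Measuring progress by sorted norms, as we do, follows [10].

Section II states the assumptions and defines $\beta$. Section III contains the algorithm and the main theorems, Section IV gives worst-case examples, and Section V concludes. The proofs are in the Appendix.

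## II. Problem Definition and Preliminaries

Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$, and let $x_i\in\mathbb R^{n_i}$. For $T\subseteq\mathcal N$, the vector $d_T$ agrees with $d$ on the blocks in $T$ and is zero elsewhere. We write $\|d\|_M^2=d^\top Md$.

**Assumptions.** We assume the following throughout.

- **(A1)** Every $X_i$ is a nonempty closed convex set, and $G_i$ is convex and continuous on it.
- **(A2)** $F$ is $C^1$ near $X$, and there is a matrix $M\succeq0$ such that
$$F(x+d)\le F(x)+\nabla F(x)^\top d+\tfrac12\|d\|_M^2\qquad\text{whenever } x,\,x+d\in X.$$
- **(A3)** The diagonal blocks satisfy $M_{ii}\preceq I$, and $M\preceq\lambda I$ for some $\lambda\ge1$.
- **(A4)** $V^*\triangleq\inf_XV>-\infty$.

A2 is the usual assumption of the ESO theory [5], and the first part of A3 is a choice of scale. For example, let $F(x)=\sum_j\phi_j((Ax)_j)$ with scalar blocks, $\phi_j''\le1$, and unit columns in $A$. Then $M=A^\top A$ works, whether or not the $\phi_j$ are convex.

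**Best-response map.** As in [1], block $i$ uses a differentiable model $\widetilde F_i(\cdot\,;x)$ with two properties.

- **(F1)** $\widetilde F_i(\cdot\,;x)$ is strongly convex on $X_i$ with modulus $q>0$.
- **(F2)** $\nabla\widetilde F_i(x_i;x)=\nabla_iF(x)$.

The simplest choice is the *linear model* $\nabla_iF(x)^\top(z-x_i)+\frac q2\|z-x_i\|^2$. Define
$$\widehat x_i(x)\triangleq\operatorname*{argmin}_{z\in X_i}\ \{\widetilde F_i(z;x)+G_i(z)\},\qquad h(x)\triangleq\widehat x(x)-x .$$
Since the nonsmooth term is separable, the zeros of $h$ are the stationary points of (1); see [1, Prop. 1].

Blocks are compared through *scores* $E_i(x)$ satisfying $\underline s\|h_i\|\le E_i\le\bar s\|h_i\|$ for constants $0<\underline s\le\bar s$. The scores are *exact* if $E_i=\|h_i\|$. We rank the blocks by decreasing score and break ties by index. An implementation needs the scores only inside the pool.

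**Pools.** Unless stated otherwise, the pool $S\subseteq\mathcal N$ has one of two laws from [4].

- *Binomial sampling.* Each block belongs to $S$ independently with probability $p\in(0,1]$. We put $\tau=pN$.
- *Nice sampling.* $S$ is a uniformly random set of size $\tau\ge1$. We put $p=\tau/N$.

Let $p_0=\mathbb P(j\in S\mid i\in S)$ for $i\ne j$. It equals $p$ in the first case and $(\tau-1)/(N-1)\le p$ in the second. The ESO constant is
$$\beta_0\triangleq1+p_0(\lambda-1). \tag{2}$$

**Rules.** A *rule* chooses a subset $\hat S\subseteq S$ as a measurable function of $x$ and $S$.

- A rule is *admissible* if, for a fixed $\rho\in(0,1]$, it keeps from every nonempty pool a block with $E_i\ge\rho\max_{j\in S}E_j$. This is the only requirement imposed in [1].
- A rule is a *priority rule* if, for fixed $x$, whether a block $i\in S$ is kept depends only on which blocks ranked above $i$ belong to $S$.

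The *top-$r$ rule* keeps the $r$ highest-ranked members of $S$, or all of them if $|S|\le r$. The *threshold rule*, used in the experiments of [1], keeps
$$\hat S=\{i\in S:\ E_i\ge\sigma\max\nolimits_{j\in S}E_j\},\qquad \sigma\in(0,1].$$
Both are admissible priority rules. So is keeping the best sampled block on each processor. So is scanning the pool in rank order and skipping blocks that are too strongly coupled with those already accepted.

**Interference and retention.** For fixed $x$, with $h=h(x)\neq0$, define
$$\beta\triangleq\frac{\mathbb E\|h_{\hat S}\|_M^2}{\mathbb E\|h_{\hat S}\|^2},\qquad \theta\triangleq\frac{\mathbb E\|h_{\hat S}\|^2}{\mathbb E\|h_S\|^2}. \tag{3}$$
We set $\beta=0$ if $h_{\hat S}=0$ almost surely. Clearly $\beta\le\lambda$. The following elementary fact shows that $\beta$ determines the step-size.

**Proposition 1.** *For every $\gamma\in(0,1]$ and every rule,*
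$$\mathbb E\,V(x+\gamma h_{\hat S})\le V(x)-\gamma\Big(q-\frac{\gamma\beta}2\Big)\mathbb E\|h_{\hat S}\|^2. \tag{4}$$
*Moreover, every pair $(M,h)$ with $M\succeq0$ satisfying A3 arises from a convex quadratic instance of (1) for which (4) is an equality.*

Thus $\gamma\beta<2q$ is the exact condition for guaranteed descent in expectation.

## III. Algorithmic Framework and Main Results

We study HyFLEXA with exact best responses and a constant step.

> **Algorithm 1: HyFLEXA with constant step-size**
>
> **Data:** $x^0\in X$, $\gamma\in(0,1]$, a sampling, and an admissible rule. Set $k=0$.
>
> (S.1) Draw a pool $S^k$, independently of the past.
>
> (S.2) Apply the rule at $x^k$ to obtain $\hat S^k\subseteq S^k$.
>
> (S.3) Set $x^{k+1}=x^k+\gamma\,h(x^k)_{\hat S^k}$.
>
> (S.4) Increase $k$ by one and return to (S.1).

Our first theorem covers the rules used in practice. Define
$$\beta_*(p,\lambda)\triangleq\begin{cases}\big(\sqrt{1-p}+\sqrt{p(\lambda-1)}\big)^2,& p\le1-1/\lambda,\\ \lambda,& p>1-1/\lambda.\end{cases}$$

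**Theorem 2 (Priority rules).**

*i) For the top-$r$ rule, with either sampling and any $r$, we have $\beta\le\beta_0$.*

*ii) For every priority rule with binomial sampling,*
$$\beta\le\beta_*(p,\lambda)\le(2-p)\,\beta_0 .$$

*iii) The constant $\beta_*$ is exact. For all $p\in(0,1)$ and $\lambda\ge1$, the supremum of $\beta$ over $N$, $M$, $h$ and admissible priority rules with exact scores, under binomial sampling, equals $\beta_*(p,\lambda)$.*

*iv) For the threshold rule with exact scores and nice sampling, $\beta\le(1+\sqrt{p_0\lambda})^2$ for every $\sigma$.*

**Proof.** See Appendix C.

With $p=1/\lambda\to0$ we have $\beta_0\to2$ and $\beta_*\to4$, so the factor 2 is sharp. The expression $\beta_*/\lambda$ is also the top of the support of Wachter's law for the product of two random projections [18]. We do not use this connection.

For general rules, the relevant parameter is the retention $\theta$. Put
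$$\psi(m)\triangleq\max\Big\{1,\ \frac{m}{\ln(1+m/(p\lambda))}\Big\},\qquad \Psi(\theta)\triangleq\min\big\{\lambda,\ \psi(\ln(e/\theta))\big\}.$$

**Theorem 3 (Arbitrary rules).** *Let $\theta\in(0,1]$.*

*i) With either sampling, every rule with retention at least $\theta$ satisfies $\beta\le128\,\Psi(\theta)$.*

*ii) For every integer $\lambda\ge1$ and every $p\in(0,1]$, the supremum of $\beta$ over $N$, $M$, $h$ and admissible rules with retention at least $\theta$, under binomial sampling, is at least $\Psi(\theta)/12$.*

**Proof.** See Appendix D.

Since $\ln(1+t)\ge t/(1+t)$, part i) implies the simpler bound $\beta\le128\,(p\lambda+\ln(e/\theta))$. For instance, consider the rule that keeps the fewest blocks carrying half of $\|h_S\|^2$. It is not a priority rule, yet it has $\beta=O(\beta_0)$.

These bounds give convergence with a constant step. Let $\kappa=\rho\underline s/\bar s$. Let $\|h\|_{(s)}^2$ be the sum of the $\min\{s,N\}$ largest numbers $\|h_i\|^2$. Let $T_\sigma(x)=\{i:E_i\ge\sigma\max_{j\in\mathcal N}E_j\}$, which is the set updated by the deterministic scheme FLEXA.

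**Theorem 4 (Convergence).** *Suppose that $\beta\le\bar\beta$ at every $x\in X$, and that $\nu\triangleq\gamma(q-\gamma\bar\beta/2)>0$. Then Algorithm 1 satisfies*
$$\mathbb E[V(x^{k+1})\mid x^k]\le V(x^k)-\nu p\,\Gamma(x^k),\qquad \sum_{k\ge0}\mathbb E\,\Gamma(x^k)\le\frac{V(x^0)-V^*}{\nu p}, \tag{5}$$
*where one may take*

- *$\Gamma=\kappa^2\|h\|^2/(1+\tau)$ for any admissible rule;*
- *$\Gamma=\|h_{T_\sigma}\|^2$ for the threshold rule;*
- *$\Gamma=\frac12\|h\|^2_{(\lceil r/p\rceil)}$ for the top-$r$ rule with exact scores.*

*In particular $h(x^k)\to0$ almost surely. If $\widehat x$ is continuous, then almost surely every limit point of $\{x^k\}$ is stationary.*

**Proof.** See Appendix E.

The map $\widehat x$ is continuous under the standing assumptions of [1], by [1, Lemma 6].

**On the choice of the step-size.** The parallel coordinate descent method PCDM [4] corresponds to the linear model with $q=\beta_0$ and $\gamma=1$. Since $\beta_*<2\beta_0$, any admissible priority rule can be inserted into PCDM with binomial sampling, and the method converges *with its parameters unchanged*. The margin can be small, so $q=\beta_*$ is the more cautious choice.

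The proof of Theorem 4 shows that every admissible rule has $\theta\ge\kappa^2/(1+\tau)$. For $p\lambda=1$ and fixed $\kappa$, Theorem 3 therefore gives
$$\bar\beta=O(\log\tau/\log\log\tau) \tag{6}$$
for all the rules permitted in [1].

**On the choice of the pool size.** Take the threshold rule with exact scores, $q=1$ and $\gamma=1/\bar\beta$. For FLEXA we have $p=1$ and $\bar\beta=\lambda$. The guaranteed decrease is $\|h_{T_\sigma}\|^2/(2\lambda)$, at the cost of $N$ best responses.

For $p=1/\lambda$, Theorem 2 allows $\bar\beta=4$. The guaranteed decrease is then $\|h_{T_\sigma}\|^2/(8\lambda)$, at the cost of $N/\lambda$ best responses on average. The pool thus saves a factor $\lambda/4$ in work per unit of guaranteed progress. With the bound $\bar\beta=\lambda$, it would save nothing.

## IV. Worst-Case Examples

All the examples use one least-squares problem, the *group model*. The blocks are scalar, and are partitioned into groups $g$ of integer size $\lambda$. The objective is
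$$V(x)=F(x)=\tfrac12\sum_g y_g^2,\qquad y_g=\sum_{i\in g}x_i,\qquad X=\mathbb R^N.$$
Its Hessian $M$ has unit diagonal and norm $\lambda$. We use exact scores and the linear model with $q=1$, so that $h_i=-y_g$ for $i\in g$. The proofs are in Appendix F.

**The role of the rule.** The loss in (6) affects whole trajectories as well as single steps.

**Proposition 5.** *Let $K\ge6$, $\lambda\ge K$ and $\tau>(2K+1)^K$ be integers. Take $\tau$ groups, binomial sampling with $p=1/\lambda$, and a starting point with all $y_g\ne0$. There is an admissible rule with $\rho=1$ such that $V(x^k)\to\infty$ almost surely for every $\gamma\in[3/K,1/2]$. For the same step-sizes, $V(x^k)\to0$ almost surely under every admissible priority rule.*

For the smallest allowed $\tau$, the step $3/K$ is of order $\log\log\tau/\log\tau$. This matches (6).

**The role of the sampling.** In [1] a sampling need only select each block with positive probability. In that generality, a small ESO constant gives no protection.

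**Proposition 6.** *Let $\lambda\ge2$ be an integer, $\sigma\in(0,1]$ and $\varepsilon>0$. There are a matrix $M\succeq0$ satisfying A3 and a sampling with $\mathbb P(i\in S)\ge1/\lambda$ for all $i$, with two properties. Without subselection, $\beta<2$ for every $h$. With the threshold rule, $\beta>\lambda-\varepsilon$ for some $h$.*

**Comparison of the algorithms.** Finally, we give the three strategies the same budget of $\lambda$ updated blocks per iteration.

**Proposition 7.** *Take $\lambda^2$ groups with $\lambda\ge2$, so that $N=\lambda^3$. At $x^0$, let $\lambda$ of the $y_g$ be distinct numbers in $[1,2]$, and let the others be zero.*

*i) Algorithm 1 with nice pools of size $\lambda^2$, the top-$\lambda$ rule and $\gamma=1/2$ satisfies $\mathbb EV(x^k)\le(3/4)^kV(x^0)$.*

*ii) Any method that changes, at each iteration, only the blocks of a nice sample of size $\lambda$ satisfies $\mathbb EV(x^k)\ge(1-k/\lambda)V(x^0)$.*

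*iii) Any method that changes, at each iteration, only the $\lambda$ blocks with the largest $|\nabla_iF|$ satisfies $V(x^k)\ge(1-4k/\lambda)V(x^0)$.*

The hybrid scheme halves the expected objective in three iterations. Each pure scheme needs at least $N^{1/3}/8$ iterations, whatever its step-sizes. A hybrid iteration evaluates more best responses than a random one, but the total of $3\lambda^2$ is at most six times what the random scheme must spend.

## V. Conclusions

With standard pools and the usual greedy rules, the hybrid scheme keeps the step-size of the random scheme up to a small constant factor. We found the exact constant for priority rules, and the exact order for arbitrary rules. These bounds give a theoretical basis for the claim in [1] that the hybrid scheme can combine the strengths of random and greedy selection.

The results assume a separable nonsmooth term and exact best responses, and the steps require an upper bound on $\lambda$. The matching lower bounds are for binomial pools. Theorem 2 iii) concerns expected descent over the whole class of priority rules. We have not determined the best constant for the threshold rule alone.

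## Appendix

In Appendices A–E we fix $x$, write $h=h(x)$, and relabel the blocks so that $1,2,\dots,N$ is the rank order. We put $w_i=\|h_i\|^2$, $\delta_i=\mathbf 1\{i\in S\}$, $[j]=\{1,\dots,j\}$ and $c=p\lambda$.

The function $\psi$ is nondecreasing and $\psi(m)/m$ is nonincreasing. Hence
$$\psi(jm)\le j\,\psi(m)\qquad(j\ge1). \tag{7}$$
We also use Chebyshev's association inequality: $\mathbb E[f(Z)g(Z)]\le\mathbb Ef(Z)\,\mathbb Eg(Z)$ for a real random variable $Z$, when $f$ is nondecreasing and $g$ is nonincreasing.

### A. On the random pool and its properties

**Lemma 8.** *For integers $1\le j\le n$, we have $\mathbb P(\mathrm{Bin}(n,p)\ge j)\ge(1+2j/(np))^{-j}$.*

**Proof.** Form $j$ disjoint sets of $s=\lfloor n/j\rfloor\ge n/(2j)$ trials. Independently, each set contains a success with probability $1-(1-p)^s\ge sp/(1+sp)\ge(1+2j/(np))^{-1}$. ∎

**Lemma 9.** *For either sampling, every nonempty $A\subseteq\mathcal N$ and every $r\ge1$,*
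$$\mathbb E\Big[\sum_{i\in S\cap A}\frac{r\,w_i}{r+|S\cap A|-1}\Big]\ge\frac{r\,p\,\|h_A\|^2}{r+p(|A|-1)} .$$

**Proof.** For $i\in A$ we have $\mathbb E[\,|S\cap A|-1\mid i\in S]=p_0(|A|-1)\le p(|A|-1)$. Apply Jensen's inequality to each term, conditionally on $i\in S$. ∎

The next lemma says that a pool becomes well conditioned once a few of its members are deleted. Its proof follows the online barrier argument of [17], which builds on [15], [16], with a power of the resolvent form as the potential. The deletion is used only in the analysis.

**Lemma 10.** *Let $S$ be binomial and $m\ge1$. There is a set $S'\subseteq S$, determined by $S$, such that $\mathbb P(i\in S\setminus S')\le pe^{-m}$ for every $i$, and*
$$\|h_T\|_M^2\le8\psi(m)\|h_T\|^2\qquad\text{for all }T\subseteq S'. \tag{8}$$

**Proof.** Let $a_i=M^{1/2}h_{\{i\}}/\|h_i\|$, with $a_i=0$ if $h_i=0$. By A3, $\|a_i\|\le1$ and $\|\sum_it_ia_i\|^2\le\lambda\sum_it_i^2$ for all real $t_i$. The latter means that $\sum_ia_ia_i^\top\preceq\lambda I$. Set
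$$\eta=\min\Big\{\frac12,\ \frac{\log_4(1+m/c)}m\Big\},\qquad b=\frac{(1-\eta)^{-m}-1}{m\eta}.$$
Since $1-\eta\ge4^{-\eta}$ on $[0,1/2]$, we have $(1-\eta)^{-m}\le1+m/c$. Therefore
$$bc\le1/\eta\le2\psi(m). \tag{9}$$

*Construction.* Start from $B_0=(e/\eta)I$. For $t=1,\dots,N$, let $s_t=a_t^\top B_{t-1}^{-1}a_t$, and call $t$ *eligible* if $s_t\le\eta$. If $t$ is eligible, put $B_t=B_{t-1}+\xi_ta_ta_t^\top$ with $\xi_t=bp-\delta_t$. Otherwise put $B_t=B_{t-1}$. Let $S'$ be the set of eligible members of $S$.

At an eligible step $1+\xi_ts_t\ge1-\eta>0$, so every $B_t$ is positive definite. From $B_N\succ0$ and (9),
$$\sum_{i\in S'}a_ia_i^\top\preceq(e/\eta+bc)I\preceq2(e+1)\psi(m)I\preceq 8\psi(m)I .$$
Since $M^{1/2}h_T=\sum_{i\in T}\|h_i\|a_i$, this gives (8).

*Deletion probability.* Fix $i$ and let $\varphi_t=a_i^\top B_t^{-1}a_i$. We claim that $\varphi_t^m$ is a supermartingale.

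Consider an eligible step $t$. By Cauchy–Schwarz, $(a_i^\top B_{t-1}^{-1}a_t)^2=\zeta s_t\varphi_{t-1}$ for some $\zeta\in[0,1]$ determined by $\delta_1,\dots,\delta_{t-1}$. The Sherman–Morrison formula and convexity give
$$\varphi_t^m=\varphi_{t-1}^m\Big(1-\zeta+\frac{\zeta}{1+\xi_ts_t}\Big)^m\le\varphi_{t-1}^m\big(1-\zeta+\zeta(1+\xi_ts_t)^{-m}\big).$$
It therefore suffices to show that $f(s)=\mathbb E(1+\xi_ts)^{-m}\le1$ for $s\in[0,\eta]$. The function $f$ is convex and $f(0)=1$. Using $1+(bp-1)\eta\ge(1-\eta)(1+bp\eta)$ and then Bernoulli's inequality,
$$f(\eta)\le\frac{1-p+p(1-\eta)^{-m}}{(1+bp\eta)^m}=\frac{1+m\,bp\eta}{(1+bp\eta)^m}\le1 .$$
This proves the claim.

Now $\varphi_0\le\eta/e$ and $s_i=\varphi_{i-1}$. Markov's inequality gives $\mathbb P(s_i>\eta)\le e^{-m}$, and this event is independent of $\delta_i$. ∎

### B. On the best-response map: proof of Proposition 1

Optimality of $\widehat x_i$ gives $\nabla\widetilde F_i(\widehat x_i;x)^\top h_i+G_i(\widehat x_i)-G_i(x_i)\le0$. With F1 and F2 this yields the standard inequality (cf. [1, Lemma 8])
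$$\nabla_iF(x)^\top h_i+G_i(\widehat x_i)-G_i(x_i)\le-q\,w_i .$$
By A2 and the convexity of the $G_i$, every $T\subseteq\mathcal N$ then satisfies
$$V(x+\gamma h_T)\le V(x)-\gamma q\|h_T\|^2+\tfrac{\gamma^2}2\|h_T\|_M^2 .$$
Taking $T=\hat S$ and averaging gives (4).

For equality, take $F(x)=\frac12\|x\|_M^2-q\,h^\top x$, $G_i=0$, and a box $X$ containing $0$ and $h$. With the linear model, the correction at $x=0$ is $h$, and the last display is an identity. ∎

### C. Proof of Theorem 2

**Part i).** Let $Z_j=|S\cap[j]|$. The law of $S$ is invariant under permutations. Hence, for $i<j$,
$$\mathbb P(j\in\hat S)=\pi_j\triangleq\mathbb P(1\in S,\ Z_j\le r),\qquad \mathbb P(i,j\in\hat S)=\omega_j\triangleq\mathbb P(1,2\in S,\ Z_j\le r).$$
Both sequences are nonincreasing. By symmetry and the association inequality, for $j\ge2$,
$$\omega_j=p\,\mathbb E\Big[\frac{Z_j-1}{j-1}\,\mathbf 1\{Z_j\le r\}\ \Big|\ 1\in S\Big]\le p_0\pi_j .$$
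Put $\omega_1=\omega_2\le p_0\pi_1$ and $\omega_{N+1}=0$. Summation by parts gives
$$\mathbb E\|h_{\hat S}\|_M^2=\sum_j(\omega_j-\omega_{j+1})\|h_{[j]}\|_M^2+\sum_i(\pi_i-\omega_i)\,h_i^\top M_{ii}h_i .$$
All the coefficients are nonnegative. By A3, the right side is at most
$$\sum_i\big(\pi_i+(\lambda-1)\omega_i\big)w_i\le\beta_0\sum_i\pi_iw_i=\beta_0\,\mathbb E\|h_{\hat S}\|^2 .$$

**Part ii).** Since $\beta\le\lambda$, for the first inequality we may assume $p\le1-1/\lambda$.

A priority rule has the form $\hat S=\{i:\chi_i\delta_i=1\}$, where $\chi_i\in\{0,1\}$ is a function of $\delta_1,\dots,\delta_{i-1}$. Define random vectors $Y=h_{\hat S}$ and $W$ by
$$Y_i=\chi_i\delta_ih_i,\qquad W_i=\chi_i(\delta_i-p)h_i .$$
Use the inner product $\langle A,B\rangle=\mathbb E A^\top B$, and normalize so that $\langle Y,Y\rangle=1$. Since $\delta_i$ is independent of $\chi_i$,
$$\langle W,W\rangle=\langle W,Y\rangle=1-p .$$
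The variables $\chi_i(\delta_i-p)$ are martingale differences, so they are uncorrelated. Only the diagonal blocks of $M$ therefore contribute to $\langle W,MW\rangle$, and $\langle W,MW\rangle\le1-p$.

Define angles $u,v\in[0,\pi/2]$ by
$$\langle W,MW\rangle=\lambda(1-p)\cos^2u,\qquad \beta=\langle Y,MY\rangle=\lambda\cos^2v .$$
Then $\cos u\le\lambda^{-1/2}$. Apply Cauchy–Schwarz to the semidefinite forms $M$ and $\lambda I-M$:
$$\lambda(1-p)=\langle W,MY\rangle+\langle W,(\lambda I-M)Y\rangle\le\lambda\sqrt{1-p}\,(\cos u\cos v+\sin u\sin v).$$
Thus $\cos(u-v)\ge\sqrt{1-p}$, and so
$$v\ge\arccos\lambda^{-1/2}-\arcsin\sqrt p\ge0 .$$
Taking cosines gives $\sqrt\beta\le\sqrt{1-p}+\sqrt{p(\lambda-1)}$.

For $p\le1-1/\lambda$, the bound $\beta_*\le(2-p)\beta_0$ is Cauchy–Schwarz in $\mathbb R^2$. Otherwise let $t=1-p<1/\lambda$. Then $(2-p)\beta_0=\lambda+t-t^2(\lambda-1)\ge\lambda$.

**Part iii).** We construct instances whose $\beta$ approaches $\beta_*$.

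*The rule.* Let the blocks be scalar, indexed by the nodes of a complete $D$-ary tree with levels $0,\dots,L$, where $D>1/p$. Write $d(i)$ for the level of node $i$, and put $h_i=(pD)^{-d(i)/2}$. Ancestors then outrank their descendants.

Keep a sampled node if and only if all its ancestors are sampled. This is a priority rule, with $\chi_i$ equal to the product of the $\delta_j$ over the proper ancestors $j$ of $i$. With $Y$ and $W$ as in part ii),
$$\mathbb E\|Y\|^2=(L+1)p,\qquad \sum_{d(j)=d}\mathbb EW_j^2=p(1-p)\quad\text{for each level } d. \tag{10}$$

Telescoping along the path from the root to $i$ gives
$$\chi_i\delta_i-p^{d(i)+1}=\sum_{j\text{ on the path}}\chi_j(\delta_j-p)\,p^{d(i)-d(j)}.$$
Multiplying by $h_i$, we obtain
$$Y=\mathbb EY+\sum_jW_j\,(e_j+\ell_j). \tag{11}$$
Here $e_j$ is the $j$-th unit vector. The vector $\ell_j$ equals $(p/D)^{s/2}$ at the descendants lying $s\ge1$ levels below $j$, and vanishes elsewhere. In particular,
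$$\|\ell_j\|^2=p+p^2+\dots+p^{L-d(j)}.$$

*The matrix.* Let $\alpha=\min\{\lambda^{-1/2},\sqrt{1-p}\}$. For $1\le d(j)\le L-1$, define
$$z_j=\alpha e_j+\sqrt{1-\alpha^2}\ \ell_j/\|\ell_j\| .$$
The vectors $z_j$ of one level have disjoint supports, so they are orthonormal. Let $H_d$ be the space of combinations $\sum_{d(j)=d}t_jz_j$ whose coefficients sum to zero over each family of siblings.

If $d(j')<d$, then $z_{j'}^\top z_j$ takes the same value at all members $j$ of a sibling family of level $d$. Hence $H_1,\dots,H_{L-1}$ are mutually orthogonal. Let $P$ be the orthogonal projection onto their sum.

We bound $P_{ii}$ for a node $i$ of level $d$. The spaces $H_{d'}$ with $d'>d$ contribute nothing, and $H_d$ contributes at most $\alpha^2$. For $d'<d$, only one vector $z_{j'}$ of level $d'$ can be nonzero at $i$. It is a unit vector that is constant on the $D^{d-d'}$ descendants of $j'$ in level $d$, so $H_{d'}$ contributes at most $D^{d'-d}$. Thus $P_{ii}\le1/\lambda+1/(D-1)$, and
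$$M=\frac{\lambda P}{1+\lambda/(D-1)}$$
satisfies A3.

*The estimate.* For $1\le d(j)\le L-1$, projecting onto $H_{d(j)}$ gives
$$\|P(e_j+\ell_j)\|^2\ge(1-1/D)\big(\alpha+\sqrt{1-\alpha^2}\,\|\ell_j\|\big)^2 .$$
The $W_j$ are centered and uncorrelated. By (11), therefore,
$$\mathbb E\|PY\|^2\ge\sum_j\mathbb EW_j^2\,\|P(e_j+\ell_j)\|^2 .$$
Together with (10), this gives
$$\liminf_{D\to\infty}\beta\ \ge\ \frac{\lambda(1-p)}{L+1}\sum_{s=1}^{L-1}\Big(\alpha+\sqrt{1-\alpha^2}\sqrt{p+\dots+p^s}\Big)^2 .$$
As $L\to\infty$, the right side tends to $\lambda\big(\alpha\sqrt{1-p}+\sqrt{(1-\alpha^2)p}\big)^2=\beta_*(p,\lambda)$.

*Admissibility.* If the root is sampled, it is kept and has the best score. If it is not sampled, the rule above keeps nothing. In that case let it keep the highest-ranked member of the pool, if there is one. The modified rule is an admissible priority rule. The numerator of $\beta$ does not decrease, and the denominator grows by at most $1/(pD)$. The limit is therefore unchanged.

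**Part iv).** The case $\tau=1$ is trivial, so let $\tau\ge2$ and $J=\min S$. Given $J$, the rest of the pool is a uniform $(\tau-1)$-subset of $\{J+1,\dots,N\}$. Its inclusion probability is $\bar p_J=(\tau-1)/(N-J)\ge p_0$. Also $\mathbb E\bar p_J=\mathbb P(N\in S)=p$.

Let $I_J=\{i>J:\ w_i\ge\sigma^2w_J\}$. Then $h_{\hat S}=W+U$, where now
$$W=h_{\{J\}}+\sum_{i\in I_J}(\delta_i-\bar p_J)h_{\{i\}},\qquad U=\bar p_J\,h_{I_J}.$$
Given $J$, the covariance matrix of $(\delta_i)_{i>J}$ has the form $aI-a'\mathbf 1\mathbf 1^\top$, with $0\le a\le\bar p_J$ and $a'\ge0$. Hence
$$\mathbb E\|W\|_M^2\le\mathbb E\big[w_J+\bar p_J\|h_{I_J}\|^2\big]=\mathbb E\|h_{\hat S}\|^2 .$$

The $w_i$ are nonincreasing, so $\bar p_J\|h_{I_J}\|^2\le(\tau-1)w_J$. It follows that
$$\|U\|^2\le p_0\,\bar p_J\|h_{I_J}\|^2+(\tau-1)(\bar p_J-p_0)\,w_J .$$
As functions of $J$, $\bar p_J$ is increasing and $w_J$ is nonincreasing. By the association inequality, the last term has mean at most
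$$(\tau-1)(p-p_0)\,\mathbb Ew_J=p_0(1-p)\,\mathbb Ew_J .$$
Thus $\mathbb E\|U\|_M^2\le\lambda p_0\,\mathbb E\|h_{\hat S}\|^2$. Minkowski's inequality completes the proof. ∎

### D. Proof of Theorem 3

**Part i).** Let $m=\ln(50/\theta)$. For $A\subseteq\mathcal N$, define
$$\Delta(A)=\max_{T\subseteq A}\Big(\frac{\|h_T\|_M}{\sqrt{8\psi(m)}}-\|h_T\|\Big).$$
This function is nonnegative and nondecreasing in $A$.

First let $S$ be binomial. For $j\ge1$, let $S_j\subseteq S$ be the set given by Lemma 10 with parameter $jm$. There are finitely many pools and $\mathbb P(S_j\ne S)\to0$. So $S_j=S$ almost surely for all large $j$.

Split any $T\subseteq S$ into sets $T_j$, according to the first $j$ for which a block belongs to $S_j$. Then $T_j\subseteq S_j$, and $T_j\subseteq S\setminus S_{j-1}$ for $j\ge2$. By (7) and (8),
$$\|h_T\|_M\le\sum_{j\ge1}\sqrt{8j\psi(m)}\,\|h_{T_j}\| .$$
Since $\|h_{T_1}\|\le\|h_T\|$, we get
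$$\Delta(S)\le\sum_{j\ge2}\sqrt j\,\|h_{S\setminus S_{j-1}}\| .$$
Minkowski's inequality and Lemma 10 now give
$$\sqrt{\mathbb E\Delta(S)^2}\le\sqrt p\,\|h\|\sum_{j\ge2}\sqrt j\,e^{-(j-1)m/2}\le5e^{-m/2}\sqrt p\,\|h\| .$$
The last step uses $m\ge1$ and $\sum_{l\ge0}\sqrt{l+2}\,e^{-l/2}<5$.

Next let $S$ be nice, and compare it with a binomial pool with the same $p$. When the mean of a binomial law is an integer, it is also a median [19]. The binomial pool therefore has at least $\tau$ members with probability at least $1/2$. On that event, a uniform $\tau$-subset of it is a nice pool. By the monotonicity of $\Delta$, passing to nice sampling at most doubles $\mathbb E\Delta(S)^2$.

In both cases, then,
$$\mathbb E\Delta(S)^2\le50e^{-m}p\|h\|^2=\theta\,\mathbb E\|h_S\|^2\le\mathbb E\|h_{\hat S}\|^2 .$$
By the definition of $\Delta$, we have $\|h_{\hat S}\|_M\le\sqrt{8\psi(m)}\,(\|h_{\hat S}\|+\Delta(S))$. Hence $\beta\le32\psi(m)$. Finally $m\le4\ln(e/\theta)$, so (7) and $\beta\le\lambda$ give the claim.

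**Part ii).** Use the group model with $h=\mathbf 1$. For an integer $1\le K\le\lambda$, consider the following rule. It keeps all the sampled blocks of every group in which at least $K$ blocks were sampled. If there is no such group and the pool is nonempty, it keeps one block. All scores are equal, so the rule is admissible.

Its retention is at least $\mathbb P(\mathrm{Bin}(\lambda-1,p)\ge K-1)$. Also
$$\|h_{\hat S}\|_M^2=\sum_g|\hat S\cap g|^2\ge K(|\hat S|-1).$$
Hence $\liminf\beta\ge K$ as the number of groups grows. For $K=1$ the retention is 1 and $\beta=\beta_0\ge\max\{1,c\}$.

Let $m_0=\ln(1/\theta)$ and $c_1=\max\{1,c\}$. If $m_0\le c_1$, then
$$\psi(1+m_0)\le2\psi(c_1)\le2c_1/\ln2\le3\beta_0,$$
so $K=1$ suffices.

If $m_0>c_1$, take $K=j+1$ with $j=\min\{\lambda-1,\lfloor\psi(m_0)/6\rfloor\}$. Since $\psi(1+m_0)\le2\psi(m_0)$, we have $K\ge\Psi(\theta)/12$. It remains to check the retention when $j\ge1$.

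In that case $\lambda-1\ge\lambda/2$ and $\psi(m_0)=m_0/\ln(1+m_0/c)\le m_0/\ln2$. The latter implies $4j\le m_0$. By Lemma 8, the retention is at least
$$(1+4j/c)^{-j}\ge(1+m_0/c)^{-\psi(m_0)}=e^{-m_0}=\theta .\qquad∎$$

### E. Proof of Theorem 4

We show that $\mathbb E\|h_{\hat S}\|^2\ge p\,\Gamma(x)$ in each of the three cases.

An admissible rule keeps a block with $\|h_i\|\ge\kappa\max_{j\in S}\|h_j\|$. So $\|h_{\hat S}\|^2\ge\kappa^2\|h_S\|^2/|S|$ for nonempty $S$. Apply Lemma 9 with $A=\mathcal N$ and $r=1$.

The threshold rule satisfies $\hat S\supseteq S\cap T_\sigma$, which gives the second case.

For the top-$r$ rule, let $A$ consist of the $\min\{N,\lceil r/p\rceil\}$ highest-ranked blocks. If $n=|S\cap A|\ge1$, then
$$\|h_{\hat S}\|^2\ge\min\{1,r/n\}\,\|h_{S\cap A}\|^2\ge\frac r{r+n-1}\,\|h_{S\cap A}\|^2 .$$
Apply Lemma 9 and note that $p(|A|-1)\le r$.

Proposition 1 now gives the first inequality in (5). Summing it and using A4 gives the second. With the first choice of $\Gamma$, we obtain $\sum_k\|h(x^k)\|^2<\infty$ almost surely. If $\widehat x$ is continuous, every limit point is therefore a zero of $h$. ∎

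### F. Proofs of Propositions 5–7

**Proposition 5.** Call a group *crowded* if at least $K$ of its blocks are in the pool. The rule keeps exactly $K$ sampled blocks from each crowded group. If the pool is nonempty and no kept block has the best score in it, the rule adds one block that does. Scores are constant on groups, so this extra block lies in a group that is not crowded.

In one iteration, $y_g$ is multiplied by $1-\gamma K\le-2$ for each crowded group. At most one other $y_g$ changes, and it is multiplied by $1-\gamma\ge1/2$. So $\sum_g\log_2|y_g|$ increases by at least $C_k-1$, where $C_k$ is the number of crowded groups at iteration $k$.

The $C_k$ are independent and identically distributed. By Lemma 8, their mean is at least $\tau(2K+1)^{-K}>1$. The strong law of large numbers gives $\sum_g\log_2|y_g|\to\infty$, and hence $V(x^k)\to\infty$.

For a priority rule, Theorem 2 gives $\beta\le\beta_*<4$, so $\gamma\beta_*<2$. Theorem 4 applies, and $V=\|h\|^2/(2\lambda)\to0$ almost surely. ∎

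**Proposition 6.** Take the group model with $n$ groups, and add an uncoupled block $0$ with $M_{00}=1$. Put $p=1/\lambda$. The pool is drawn in one of two ways.

- With probability $1-p$, it consists of block $0$ and one uniformly chosen block from each group.
- With probability $p$, it omits block $0$ and contains each whole group independently with probability $p$.

Block $0$ is sampled with probability $1-p\ge p$, and every other block with probability $p$. Two blocks of one group are sampled together with probability $p^2$. Within groups these are the binomial values, and $M$ has no entries between groups. So, without subselection, $\beta\le1+p(\lambda-1)<2$ for every $h$.

Now take $h_0=1$ and $h_i=\sigma/2$ for $i\ne0$. The threshold rule keeps only block $0$ in the first case, and the whole pool in the second. Therefore
$$\beta=\frac{1-p+np^2\lambda^2\sigma^2/4}{1-p+np^2\lambda\sigma^2/4}\longrightarrow\lambda\qquad(n\to\infty).\qquad∎$$

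**Proposition 7.** i) Here $p=1/\lambda$, $r=\lambda$ and $\beta_0\le2$. By Theorem 2 i), we may use Theorem 4 with $\bar\beta=2$ and $\nu=1/4$. Groups with $y_g=0$ never change, so $h$ has at most $\lambda^2=r/p$ nonzero entries. Hence $\Gamma=\frac12\|h\|^2=\lambda V$, and (5) gives $\mathbb E[V(x^{k+1})\mid x^k]\le\frac34V(x^k)$.

ii) A given group meets one of the first $k$ samples with probability at most $k\lambda^2/N=k/\lambda$. Otherwise its contribution to $V$ is unchanged.

iii) Among the groups that start with $y_g\ne0$, those not yet modified have distinct values. Suppose that one iteration selects blocks from two of them. It must then select all $\lambda$ blocks of the group with the larger value, plus one more block, which exceeds the budget. So at most $k$ of these groups are modified in $k$ iterations. Each contributes at most 2 to $V(x^0)$, and $V(x^0)\ge\lambda/2$. Thus $V(x^k)\ge V(x^0)-2k\ge(1-4k/\lambda)V(x^0)$. ∎
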